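# Continuous Relaxations of Ising Problems Whose Local Minima All Approximate the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Ising solvers add a scalar potential, called an attractor, to each relaxed spin and search for a local minimum. Banerjee, Mahapatra and Chaudhury gave attractors whose local minima are exactly the one-flip minima. For MAX-CUT, such minima guarantee only half of the optimum. We construct an explicit family of degree-weighted attractors for which every local minimum, on every instance, approximates the semidefinite bound after projection onto the unit cube. One member has MAX-CUT ratio $0.755$. Members tuned to $\varepsilon$ cut a fraction $1-1.2\sqrt\varepsilon$ when the maximum cut is $1-\varepsilon$, and $\frac12+(1-o(1))\frac{\varepsilon}{2\ln(1/\varepsilon)}$ when it is $\frac12+\varepsilon$. A member tuned to $n$ approximates the ground-state energy of every $n$-spin Ising model within a factor $(2+o(1))\ln n$. We also prove ratio $2/3$ for a quartic attractor, and $0.69$ for an annealed quadratic attractor that descends to a local minimum at every stage. Our family is optimal for projection rounding among attractors with hard or sufficiently stiff walls. No fixed even $C^2$ attractor reaches ratio $5/6$ with a rounding that sees only the minimizer and the degrees.

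## 1. Introduction

The Ising problem asks for a spin vector $s\in\{-1,1\}^n$ that minimizes $\mathcal E(s)=-\frac12 s^\top Js$. It contains MAX-CUT and many other combinatorial problems (Lucas, 2014). A large class of practical solvers gives each spin one real variable, adds an on-site potential, and descends the resulting landscape. Mean-field annealing (Hopfield & Tank, 1985), coherent Ising machines (Wang et al., 2013) and simulated bifurcation (Goto et al., 2021) are all built on such landscapes. We ask how good their local minima can be made in the worst case.

**Related Work.** Banerjee et al. (2026) call the on-site potential an *attractor*. For a class of *admissible* attractors, they prove that the local minima of the relaxation coincide with the one-flip local minima of $\mathcal E$. Sun et al. (2026) also relate relaxed objectives to discrete local search. One-flip optimality says little about the global optimum: on the 4-cycle, the one-flip minimum $(1,1,-1,-1)$ cuts two of the four edges.

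Semidefinite programming gives much stronger guarantees. Goemans & Williamson (1995) obtain ratio $0.878$, and a cut of $1-O(\sqrt\varepsilon)$ when the optimum is $1-\varepsilon$. Charikar & Wirth (2004) obtain $\frac12+\Omega(\varepsilon/\log(1/\varepsilon))$ when the optimum is $\frac12+\varepsilon$, and a factor $O(\log n)$ for general couplings (see also Nemirovski et al., 1999). These bounds match the integrality gaps in order (Feige & Schechtman, 2002; Khot & O'Donnell, 2009; Alon et al., 2006). Without semidefinite programming, recursive spectral partitioning achieves $0.614$ (Trevisan, 2012; Soto, 2015).

Guarantees for *all local optima* are known when each spin is a unit vector in $\mathbb R^k$. Mei et al. (2017) prove ratio $0.878\,(1-\frac1{k-1})$, which first exceeds $0.755$ at $k=9$. Sharp bounds for positive semidefinite costs appear in arXiv:2612.34824. The case $k=2$ (Burer et al., 2002) has one degree of freedom per spin, but no ratio above $1/2$. On a long even cycle, equally spaced angles with increment just above $\pi/2$ form a local optimum, and hyperplane rounding cuts about half of the edges.

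For random Gaussian couplings, Jekel et al. (2024) use an instance-independent potential to guide a Hessian ascent. We know of no earlier attractor whose local minima have a worst-case MAX-CUT ratio above $1/2$.

**Our Work.** We show that one real variable per spin suffices for guarantees of semidefinite type. Admissible attractors are concave and pin the minima to the corners. Our main attractors are convex and keep the minima away from the boundary. The Hessian at a local minimum is then a feasible solution of the dual semidefinite program, and a differential equation for the attractor ties this upper bound to the value of the rounded point. The contributions are:

- **Landscape approximation theorem.** Every local minimum satisfies a linear lower bound in terms of the semidefinite value (Theorem 3.6). Suitable parameters give ratio $0.755$ and recover the three asymptotic semidefinite guarantees above (Corollary 3.7). For fixed parameters, perturbed gradient descent attains the bound, up to any fixed error, with $O(n\log^4 n)$ gradients.
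- **Physical attractors.** Suitably tuned mean-field, quadratic and quartic potentials have ratios $0.549$, $5/8$ and $2/3$. Annealing the quadratic potential through local minima and reading off signs has ratio $0.69$ (Section 3.4).
- **Limits.** For projection rounding, the best ratio among attractors with hard or stiff walls is $b_*=0.7558\ldots$. For all fixed even $C^2$ attractors and all graph-blind roundings, it is at most $5/6$ (Section 4).

Throughout, the attractor of a spin is weighted by its degree. Several ideas come from earlier work. Testing a Hessian against a semidefinite optimum is the method of Montanari (2016) and Mei et al. (2017). Rounding by truncation is due to Feige & Langberg (2006) and Charikar & Wirth (2004). Modifying an objective to improve its local optima is the idea of non-oblivious local search (Khanna et al., 1998).

## 2. Preliminaries

**Notations.** Let $\mathbb H_n=\{-1,1\}^n$ and $\mathbb Q_n=[-1,1]^n$. The map $\operatorname{clip}(t)=\max(-1,\min(1,t))$ acts on vectors coordinatewise, so it is the projection onto $\mathbb Q_n$. We set $\operatorname{sign}(0)=1$ and write $\odot$ for the entrywise product.

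**Ising Model.** A coupling matrix $J$ is symmetric, with zero diagonal and no zero row. Its entries may have either sign, and an external field can be absorbed by one extra spin. We scale $J$ so that the degrees $d_i=\sum_j|J_{ij}|$ sum to $1$, and put $D=\operatorname{Diag}(d)$. The *gain* of $x\in\mathbb R^n$ is
$$G(x)=x^\top Jx=-2\mathcal E(x).$$
Define
$$\mathrm{OPT}=\max_{s\in\mathbb H_n}G(s),\qquad \mathrm{SDP}=\max\{\operatorname{Tr}(JX):X\succeq0,\ X_{ii}=1\}.$$
Then
$$1/n\le \mathrm{OPT}\le\mathrm{SDP}\le1. \tag{1}$$
The first inequality is from Charikar & Wirth (2004). Take a uniformly random maximum matching of the complete graph, satisfy each matched coupling, and otherwise choose signs independently. Each pair is matched with probability at least $1/n$.

**Reductions and Rounding.** For MAX-CUT with nonnegative weights $W$, take $J=-W/\sum_{i,j}W_{ij}$. The fraction of the weight cut by $s$ is
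$$\operatorname{cut}(s)=\tfrac12\big(1+G(s)\big).$$
We use this formula for all $J$ and all $z\in\mathbb Q_n$. Independent spins with means $z_i$ have expected gain $G(z)$. Since $G$ is affine in each coordinate, one sweep of the updates $z_i\leftarrow\operatorname{sign}((Jz)_i)$ also produces a spin vector of gain at least $G(z)$.

We say that $z$ has **ratio $\alpha$** if
$$1+G(z)\ge\alpha\,(1+\mathrm{SDP}).$$
Either rounding then gives an $\alpha$-approximation for MAX-CUT.

## 3. Relaxations with Certified Local Minima

The proofs for this section are in Appendix A.

### 3.1 Continuous Reformulation

Given an even function $f$ on $[-\lambda,\lambda]$, consider
$$\min_{x\in\lambda\mathbb Q_n}\ \mathcal H(x):=\mathcal E(x)+\sum_{i=1}^n d_i f(x_i), \tag{2}$$
and let $\operatorname{loc}(\mathcal H)$ be its set of local minima. For regular instances, this is the relaxation of Banerjee et al. (2026). In general, the attractor term depends on the instance only through the degrees. We round $x$ through the point $z=\operatorname{clip}(x)$, and the box may be larger than the unit cube.

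### 3.2 Certifying Attractors

**Definition 3.1 (Certifying attractor).** Let $b>0$ and $c\in\mathbb R$. An even $C^2$ function $f$ on $[-\lambda,\lambda]$ is *$(b,c)$-certifying* if
$$f'(\lambda)>\lambda\qquad\text{(Confinement)} \tag{3}$$
and, for all $|t|\le\lambda$,
$$b f''(t)\le \operatorname{clip}(t)f'(t)-|t-\operatorname{clip}(t)|+c\qquad\text{(Stein inequality)}. \tag{4}$$

On $[-1,1]$, condition (4) bounds $bf''(t)-tf'(t)$, which is Stein's operator for the law $\mathcal N(0,b)$ (Stein, 1972). Solving (4) with equality leads to the following family. Put
$$I_b=\int_0^1e^{(1-u^2)/(2b)}\,du=\sum_{k\ge0}\frac{b^{-k}}{(2k+1)!!},\qquad c_b=\frac{b^2}{b+I_b}. \tag{5}$$
Let $f_b$ be the even function with $f_b(0)=0$ and
$$f_b'(t)=\begin{cases}\dfrac{c_b}{b}\displaystyle\int_0^t e^{(t^2-u^2)/(2b)}\,du,&0\le t\le1,\\[3mm] t-1+b-c_b,&t\ge1.\end{cases} \tag{6}$$
For $\lambda\ge1$, the **Stein attractor** is
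$$f_{b,\lambda}(t)=f_b(t)+\frac{t^2}{2\lambda}.$$

**Lemma 3.2.** The function $f_b$ is $C^2$. Its second derivative is positive and Lipschitz, increases strictly on $[0,1]$, and equals $1$ on $[1,\infty)$. The attractor $f_{b,\lambda}$ is $(b,\ c_b+b/\lambda)$-certifying, and it satisfies (4) on all of $\mathbb R$.

### 3.3 Landscape Approximation Analysis

Confinement turns every local minimum into an upper bound on the optimum.

**Lemma 3.3.** Suppose that $f$ is even, $C^2$, and satisfies (3). Then every $x\in\operatorname{loc}(\mathcal H)$ lies in the interior of the box, and
$$\mathrm{SDP}\le\sum_i d_if''(x_i). \tag{7}$$

**Remark 3.4.** The right side of (7) is computed from $x$ in $O(n)$ operations. A local minimum therefore carries a bound on its own distance from global optimality. A corner held in place by the box constraints gives no such information, because its Hessian need not be positive semidefinite.

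The gradient gives a lower bound on the rounded value.

**Lemma 3.5.** Let $f$ be differentiable. For every $x$, the point $z=\operatorname{clip}(x)$ satisfies
$$G(z)\ge\sum_i d_i\big[z_if'(x_i)-|x_i-z_i|\big]-\|\nabla\mathcal H(x)\|_1. \tag{8}$$

The couplings appear in neither of the sums in (7) and (8), and (4) compares these sums term by term. This gives the *landscape approximation theorem*.

**Theorem 3.6.** Let $f$ be $(b,c)$-certifying. For every coupling matrix and every $x\in\operatorname{loc}(\mathcal H)$,
$$G(\operatorname{clip}(x))\ge b\cdot\mathrm{SDP}-c. \tag{9}$$
More generally, suppose that (4) holds at the coordinates of a point $x$, that $\|\nabla\mathcal H(x)\|_1\le\eta$, and that $\nabla^2\mathcal H(x)\succeq-\eta D$. Then (9) holds with an additional loss of $(1+b)\eta$.

Let $b_*=0.7558\ldots$ be the unique solution of $c_b=1-b$ in $(\frac12,1)$.

**Corollary 3.7.** Let $x$ be any local minimum of (2) with $f=f_{b,\lambda}$, and let $z=\operatorname{clip}(x)$.

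**(a)** If $b=b_*$, then $z$ has ratio $(1-1/\lambda)b_*$. This exceeds $0.755$ for $\lambda\ge2000$.

**(b)** Let $0<\varepsilon\le\frac12$, $b=(3\varepsilon)^{-1/2}$ and $\lambda=10/\varepsilon$. If $\mathrm{SDP}\ge1-2\varepsilon$, then
$$\operatorname{cut}(z)\ge1-1.2\sqrt\varepsilon .$$

**(c)** Let $0<\delta\le\frac12$, $b=1/(2\ln(1/\delta))$ and $\lambda=\delta^{-2}$. If $\mathrm{SDP}\ge\delta$, then
$$G(z)\ge\big(1-\sqrt{eb}-\delta\big)\,\frac{\mathrm{SDP}}{2\ln(1/\delta)} .$$

**(d)** If $b=1/(2\ln n)$ and $\lambda=n^2$, then for every coupling matrix on $n$ spins,
$$G(z)\ge(1-o(1))\,\frac{\mathrm{SDP}}{2\ln n}.$$

**Remark 3.8.** Take $\delta=2\varepsilon$ in (c). If the semidefinite cut value is at least $\frac12+\varepsilon$, every local minimum gives a cut of at least $\frac12+(1-o(1))\frac{\varepsilon}{2\ln(1/\varepsilon)}$. This agrees with the semidefinite gap curve of O'Donnell & Wu (2008) as $\varepsilon\to0$, including the leading constant. By the integrality gaps cited in Section 1, the orders in (b) and (d) are also optimal relative to $\mathrm{SDP}$.

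### 3.4 Physical Attractors and Annealing

Banerjee et al. (2026) compare quadratic, quartic and mean-field attractors experimentally. Each of these has a convex version with a worst-case guarantee.

**Proposition 3.9.** For every coupling matrix and every $x\in\operatorname{loc}(\mathcal H)$, the point $\operatorname{clip}(x)$ has the ratio shown below.

| Attractor | $f(t)$ | Box | Ratio |
|---|---|---|---|
| Mean-field | $\frac23\int_0^t\tanh^{-1}(u)\,du$ | $\lambda=1$ | $0.549$ |
| Quadratic | $\frac3{10}t^2$ | $\lambda=1$ | $5/8$ |
| Quartic | $\frac14t^2+\frac1{32}t^4$ | any $\lambda>2$ | $2/3$ |

The quadratic attractor violates (3), so some spins may rest on the boundary. The next lemma replaces Theorem 3.6 in this case.

**Lemma 3.10.** Let $\lambda=1$ and $f(t)=\frac\theta2t^2$ with $0\le\theta<1$. For $x\in\operatorname{loc}(\mathcal H)$, put $m_2=\sum_i d_ix_i^2$ and $F=G(x)-\theta m_2=-2\mathcal H(x)$. Then $F\ge0$ and
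$$3(\mathrm{SDP}-\theta)+4F\le7(1-\theta)\,m_2 . \tag{10}$$

Lowering $\theta$ to zero is the schedule of potentials used in ballistic simulated bifurcation. Summing (10) along this schedule improves the ratio and makes the plain sign map sufficient.

**Theorem 3.11 (Annealing).** For $j=1,\dots,N$, let $\mathcal H_j$ be the Hamiltonian of Lemma 3.10 with $\theta=1-j/N$. Let $x^{(j)}\in\operatorname{loc}(\mathcal H_j)$ be any sequence with $\mathcal H_j(x^{(j)})\le\mathcal H_j(x^{(j-1)})$ for $j\ge2$. Put $\kappa=1-\mathrm{SDP}$ and $s=\operatorname{sign}(x^{(N)})$. Then
$$G(s)\ge1+\frac34\kappa-\frac74\Big(\kappa+\frac2N\Big)^{3/7}. \tag{11}$$
In particular, $s$ has ratio $0.69$ whenever $N\ge500$.

**Remark 3.12.** The number of stages does not depend on $n$, but we make no claim about the time needed to reach an exact local minimum within a stage. A further descent from $s$ to a local minimum of an admissible relaxation preserves (11). By the theorem of Banerjee et al. (2026), it ends at a one-flip minimum.

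### 3.5 Optimization Algorithm

Theorem 3.6 tolerates approximate stationarity, so a standard first-order method applies. The Stein attractor is confining, and no projection is needed during the descent.

> **Algorithm 1.** Input: $J$ and parameters $b>0$, $\lambda\ge1$, $\eta\in(0,1)$.
> 1. Form $\mathcal H$ on $\mathbb R^n$ with attractor $f_{b,\lambda}$, couplings $(1-\eta)J$ and weights $d_i'=(1-\eta)d_i+\eta/n$.
> 2. Run perturbed gradient descent (Jin et al., 2017) from the origin, in the variables $y_i=\sqrt{d_i'}\,x_i$.
> 3. Round $\operatorname{clip}(x)$ to a spin vector $s$ by one sweep.

**Proposition 3.13.** Fix $b,\lambda,\eta$. With probability at least $1-p$, Algorithm 1 uses $O(n\log^4(n/p))$ gradient evaluations and returns $s$ with
$$G(s)\ge b\cdot\mathrm{SDP}-c_b-b/\lambda-2(1+b)\eta .$$
In particular, suitable absolute constants $b,\lambda,\eta$ give ratio $0.755$.

## 4. Limits of Fixed Attractors

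In this section $f$ is fixed before the instance and its size are chosen. All hard instances are MAX-CUT instances with nonnegative weights, and the comparison is with the true optimum. The proofs are in Appendix B.

An attractor on $[-\lambda,\lambda]$ with $\lambda\ge1$ is *walled* if $f''\ge1$ on $(1,\lambda]$. The Stein attractors are walled. For $\lambda=1$ the condition is empty, so every attractor on the unit cube is walled as well.

**Theorem 4.1.** Let $f$ be even, $C^2$ and walled. For all $b,\eta>0$, there are a regular weighted graph and a strict local minimum $x$ of (2) such that
$$G(\operatorname{clip}(x))\le b\cdot\mathrm{OPT}-c_b+\eta .$$
Consequently, the supremum of the worst-case ratio of $\operatorname{clip}(x)$ over such attractors is exactly $b_*$.

Other attractors and roundings may do somewhat better, but they cannot reach the Goemans–Williamson ratio unless the rounding inspects the graph. Call a randomized rounding *graph-blind* if the law of its output depends only on $x$ and the degree vector $d$. The sign map, threshold rounding and independent rounding of $\operatorname{clip}(x)$ are all graph-blind.

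**Theorem 4.2.** Fix $\lambda>0$, an even $C^2$ function $f$ on $[-\lambda,\lambda]$, and a graph-blind rounding. There are a weighted graph and a strict local minimum of (2) whose expected rounded cut is less than $5/6$ of the maximum cut.

## 5. Discussion

**Preserving and removing minima.** A relaxation that preserves every one-flip minimum also preserves the worst one. The attractors studied here give up that correspondence and obtain a global guarantee in exchange. Remark 3.12 shows that the two kinds of attractor can be used in sequence.

**Scope.** These results do not improve the approximability of MAX-CUT, since semidefinite programming has a better ratio. They show that much of its strength is already present in the local minima of an $n$-variable landscape. The parts of Corollary 3.7 use different parameters. On irregular instances, all our guarantees rely on weighting the attractor by degree.

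**Future Directions.** The best ratio for fixed attractors with graph-blind rounding lies between $b_*$ and $5/6$, and we have not determined it. Theorem 4.2 does not cover annealed or nonseparable attractors, which might do better. The $O(n\log^4n)$ bound on the number of gradients may also be far from optimal.

## 6. Conclusion

A single scalar differential inequality makes every local minimum of an attractor relaxation an approximate global optimum, on every Ising instance. Its extremal solutions give MAX-CUT ratio $0.755$, match the order of the semidefinite guarantees at both ends of the range, and are optimal among walled attractors under projection rounding. With degree weighting and suitable parameters, the potentials used by analog Ising solvers have guarantees of the same kind.

---

# Appendix

Appendix A proves the guarantees of Section 3. Appendix B constructs the hard instances of Section 4.

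## A. Proofs of the Guarantees

We use throughout
$$\partial_i\mathcal H(x)=d_if'(x_i)-(Jx)_i,\qquad \nabla^2\mathcal H(x)=\operatorname{Diag}\big(d_if''(x_i)\big)-J,$$
and we let $X$ be an optimal solution of the semidefinite program.

### A.1 Proof of Lemma 3.2

The series in (5) follows by expanding the exponential and using $\int_0^1(1-u^2)^k\,du=2^kk!/(2k+1)!!$. The definition of $c_b$ gives $c_bI_b/b=b-c_b$. Hence the two branches of (6) agree at $t=1$, and $b-c_b>0$.

Differentiating the first branch gives
$$bf_b''(t)=tf_b'(t)+c_b\qquad(|t|\le1). \tag{12}$$
So $f_b''$ is positive and strictly increasing on $[0,1]$, with $f_b''(1)=1$. The second branch has $f_b''=1$. Thus $f_b$ is $C^2$ and $f_b''$ is Lipschitz.

For $t\ge1$ we have $f_b'(t)-(t-1)+c_b=b=bf_b''(t)$. Together with (12) and evenness, this shows that $f_b$ satisfies (4) with equality on $\mathbb R$, with $c=c_b$. Adding $t^2/(2\lambda)$ raises the left side of (4) by $b/\lambda$ and does not lower the right side. Finally, $f_{b,\lambda}'(\lambda)=\lambda+b-c_b>\lambda$. ∎

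### A.2 Proof of Lemma 3.3

On the box, $|(Jx)_i|\le\lambda d_i$. If $x_i=\lambda$, then $\partial_i\mathcal H(x)\ge d_i(f'(\lambda)-\lambda)>0$, so moving $x_i$ inward lowers $\mathcal H$. The case $x_i=-\lambda$ is symmetric.

A local minimum is therefore interior, and satisfies $\nabla\mathcal H(x)=0$ and $\nabla^2\mathcal H(x)\succeq0$. Since $X\succeq0$ has unit diagonal,
$$0\le\operatorname{Tr}\big(\nabla^2\mathcal H(x)X\big)=\sum_id_if''(x_i)-\mathrm{SDP}.\qquad∎$$

### A.3 Proof of Lemma 3.5

Write $G(z)=z^\top Jx-(x-z)^\top Jz$. Since $\|z\|_\infty\le1$,
$$z^\top Jx=\sum_id_iz_if'(x_i)-z^\top\nabla\mathcal H(x)\ge\sum_id_iz_if'(x_i)-\|\nabla\mathcal H(x)\|_1 .$$
Also $|(Jz)_i|\le d_i$, so $(x-z)^\top Jz\le\sum_id_i|x_i-z_i|$. ∎

### A.4 Proof of Theorem 3.6

By Lemma 3.3, a local minimum satisfies the hypotheses of the general statement with $\eta=0$. So it suffices to prove that statement.

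Taking the trace of $\nabla^2\mathcal H(x)+\eta D\succeq0$ against $X$ gives $\sum_id_if''(x_i)\ge\mathrm{SDP}-\eta$. By (8), (4) and $\sum_id_i=1$,
$$G(\operatorname{clip}(x))\ge b\sum_id_if''(x_i)-c-\eta\ge b\cdot\mathrm{SDP}-c-(1+b)\eta.\qquad∎$$

The proofs in A.2–A.4 use only that the weights are positive, sum to $1$, and satisfy $d_i\ge\sum_j|J_{ij}|$.

### A.5 Proof of Corollary 3.7

Lemma 3.2 and Theorem 3.6 give
$$G(z)\ge b\cdot\mathrm{SDP}-c_b-b/\lambda. \tag{13}$$

**(a)** The equation $c_b=1-b$ is equivalent to $I_b=b(2b-1)/(1-b)$. On $(\frac12,1)$, the left side is positive and decreasing, while the right side increases from $0$ to $\infty$. So $b_*$ exists and is unique.

At $b=0.7555$, the first four terms of (5) sum to more than $1.580$, and the right side is below $1.579$. Hence $b_*>0.7555$; further terms give $b_*=0.7558\ldots$. By (13) and $\mathrm{SDP}\ge0$,
$$1+G(z)\ge b_*(1+\mathrm{SDP})-b_*/\lambda\ge(1-1/\lambda)\,b_*\,(1+\mathrm{SDP}).$$

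**(b)** We have $b-c_b=bI_b/(b+I_b)$, which increases with $I_b$. Since $I_b\ge1+\frac1{3b}$,
$$1-(b-c_b)\le\frac{2b+1}{3b^2+3b+1}\le\frac2{3b}.$$
Then (13) gives
$$G(z)\ge1-\frac2{3b}-2.1\,b\varepsilon=1-\frac{4.1}{\sqrt3}\sqrt\varepsilon\ge1-2.4\sqrt\varepsilon .$$

**(c)** Here $b\le1$. Restricting the integral in (5) to $[0,\sqrt b]$ gives $I_b\ge\sqrt{b/e}\;e^{1/(2b)}=\sqrt{b/e}\,/\delta$. Therefore
$$c_b+b/\lambda\le b\,\delta\,\big(\sqrt{eb}+\delta\big).$$
Substitute this into (13) and use $\delta\le\mathrm{SDP}$.

**(d)** By (1), part (c) applies with $\delta=1/n$. ∎

### A.6 Proof of Lemma 3.10

Put $a_i=|x_i|$, $m_4=\sum_id_ia_i^4$ and $P=\sum_{i,j}|J_{ij}|a_i^2a_j^2$.

*First-order conditions.* The numbers $r_i=x_i(Jx)_i-\theta d_ia_i^2$ are nonnegative and vanish unless $a_i=1$. Their sum is $F$, so $F\ge0$. Moreover,
$$\sum_{i,j}|J_{ij}|a_i^3a_j\ge\sum_ia_i^2\,x_i(Jx)_i=\theta m_4+F .$$
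For real $u,v$ we have $(u+v)^2\le\frac43(u^2+uv+v^2)$, and hence $(u^2-v^2)^2\le\frac43(u-v)(u^3-v^3)$. Apply this to $(a_i,a_j)$ and sum with weights $|J_{ij}|/2$ to get
$$m_4-P\le\tfrac43\big[(1-\theta)m_4-F\big]. \tag{14}$$

*Second-order conditions.* The matrix $\theta D-J$ is positive semidefinite on the coordinates with $a_i<1$. Put $h_i=1-a_i^2$. The matrix $(h_iX_{ij}h_j)$ is positive semidefinite and supported on those coordinates. Therefore
$$\sum_{i,j}J_{ij}X_{ij}h_ih_j\le\theta\sum_id_ih_i^2=\theta(1-2m_2+m_4).$$
Since $|X_{ij}|\le1$ and $0\le h_i\le1$,
$$\sum_{i,j}J_{ij}X_{ij}(1-h_ih_j)\le\sum_{i,j}|J_{ij}|(1-h_ih_j)=2m_2-P .$$
Adding the last two inequalities and using (14) gives
$$\mathrm{SDP}-\theta+\tfrac43F\le(1-\theta)\big(2m_2+\tfrac13m_4\big)\le\tfrac73(1-\theta)m_2.\qquad∎$$

### A.7 Proof of Proposition 3.9

*Quartic.* Here $f'(t)=t/2+t^3/8$, so (3) holds for $\lambda>2$. We check (4) with $(b,c)=(\frac23,\frac13)$, for which $bf''(t)-c=t^2/4$. On $[0,1]$ we have $tf'(t)\ge t^2/4$. For $t\ge1$,
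$$f'(t)-(t-1)-\frac{t^2}4=\frac{(t-2)^2(t+2)}8\ge0 .$$
Theorem 3.6 now gives $1+G(\operatorname{clip}(x))\ge\frac23(1+\mathrm{SDP})$.

*Quadratic.* Lemma 3.10 with $\theta=\frac35$ gives
$$G(x)\ge\tfrac35m_2\ge\tfrac9{14}\big(\mathrm{SDP}-\tfrac35\big)_+\ge\tfrac58\big(\mathrm{SDP}-\tfrac35\big).$$
This is the same as $1+G(x)\ge\frac58(1+\mathrm{SDP})$.

*Mean-field.* Since $f'(t)\to\pm\infty$ as $t\to\pm1$, local minima are interior. Hence $\nabla\mathcal H(x)=0$, and (7) holds by the argument in A.2.

Put $y_i=\tanh^{-1}|x_i|$. Stationarity and $|(Jx)_i|\le d_i$ give $y_i\le\frac32$. We have
$$x_if'(x_i)=\tfrac23y_i\tanh y_i,\qquad f''(x_i)-\tfrac23=\tfrac23\sinh^2y_i .$$
Both vanish if $y_i=0$. Otherwise their quotient is $2y_i/\sinh 2y_i\ge3/\sinh3>0.299$. Thus
$$G(x)=\sum_id_ix_if'(x_i)\ge0.299\,\big(\mathrm{SDP}-\tfrac23\big)_+ .$$
The resulting piecewise linear bound on $1+G(x)$ exceeds $0.549(1+\mathrm{SDP})$ at $\mathrm{SDP}=0,\frac23,1$, and hence on all of $[0,1]$. ∎

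### A.8 Proof of Theorem 3.11

Put $F_j=-2\mathcal H_j(x^{(j)})\ge0$ and $\Delta_j=\frac jN+\frac34\kappa-F_j$. In this notation, (10) reads
$$m_2(x^{(j)})\ge1-\frac{4N\Delta_j}{7j}.$$
The descent hypothesis gives $F_{j+1}\ge-2\mathcal H_{j+1}(x^{(j)})=F_j+m_2(x^{(j)})/N$. Hence
$$\Delta_{j+1}\le\Big(1+\frac4{7j}\Big)\Delta_j. \tag{15}$$

Let $j_0$ be the least integer for which $k:=(j_0-\frac12)/N$ is at least $\kappa+\frac2{3N}$. Then $k\le\kappa+2/N$. We claim that
$$F_N\ge1+\tfrac34\kappa-\tfrac74k^{3/7}.$$
If $j_0>N$, then $k>1$ and the right side is negative, so the claim holds. Otherwise,
$$\Delta_{j_0}\le k+\frac1{2N}+\frac34\kappa\le\frac74k .$$
Since $1/j\le\ln\frac{j+1/2}{j-1/2}$, we have $\sum_{j=j_0}^{N-1}1/j\le\ln(1/k)$. Iterating (15) gives $\Delta_N\le\frac74k\cdot k^{-4/7}$, which is the claim.

At the last stage $\theta=0$, so $F_N=G(x^{(N)})$. Let $S$ be the set of coordinates with $|x_i^{(N)}|<1$. Local minimality gives $(Jx^{(N)})_S=0$ and $J_{SS}\preceq0$. A negative semidefinite matrix with zero diagonal vanishes, so changing the coordinates in $S$ does not change $G$. Hence $G(s)=F_N$, and (11) follows.

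For the ratio, the weighted AM–GM inequality gives $\frac74v^{3/7}\le\frac34\mu^{-4}v+\mu^3$ for $v\ge0$ and $\mu>0$. Take $\mu=0.85$ and $v=\kappa+2/N$ with $N\ge500$. Then
$$\tfrac74v^{3/7}\le1.44\,v+0.6142\le1.44\,\kappa+0.62 .$$
Therefore $1+G(s)\ge1.38-0.69\,\kappa=0.69\,(1+\mathrm{SDP})$. ∎

### A.9 Proof of Proposition 3.13

We use Theorem 3 of Jin et al. (2017), which states the following. Let $g:\mathbb R^n\to\mathbb R$ have an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Suppose that $g(0)-\inf g\le\Delta$ and $\epsilon\le\ell^2/\rho$. With probability at least $1-p$, perturbed gradient descent from the origin returns a point with $\|\nabla g\|_2\le\epsilon$ and $\nabla^2g\succeq-\sqrt{\rho\epsilon}\,I$ within
$$O\Big(\frac{\ell\Delta}{\epsilon^2}\log^4\frac{n\ell\Delta}{\epsilon^2p}\Big)$$
iterations.

Let $g(y)$ be the Hamiltonian of Algorithm 1, and put $D'=\operatorname{Diag}(d')$. Then
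$$\nabla^2g=\operatorname{Diag}\big(f_{b,\lambda}''(x_i)\big)-(1-\eta)D'^{-1/2}JD'^{-1/2}.$$
The first term has norm at most $2$. The second has norm at most $1$, because $(1-\eta)|x^\top Jx|\le\sum_id_i'x_i^2$. So we may take $\ell=3$.

Let $L_b\ge1$ be a Lipschitz constant of $f_b''$. Since $d_i'\ge\eta/n$, we may take $\rho=L_b\sqrt{n/\eta}$. Finally, (6) gives $f_b(t)\ge t^2/2-|t|$, so
$$g\ge\sum_id_i'\Big(\frac{x_i^2}{2\lambda}-|x_i|\Big)\ge-\frac\lambda2,\qquad g(0)=0 .$$

Choose $\epsilon=\eta^2/\rho$. The number of iterations is then $O(n\log^4(n/p))$. By Cauchy–Schwarz, the output satisfies $\|\nabla\mathcal H(x)\|_1\le\|\nabla g(y)\|_2\le\eta$. It also satisfies $\nabla^2\mathcal H(x)\succeq-\eta D'$.

By the remark after A.4, Theorem 3.6 applies to $(1-\eta)J$ with the weights $d'$. For $z=\operatorname{clip}(x)$, it gives
$$(1-\eta)G(z)\ge b(1-\eta)\,\mathrm{SDP}-c_b-b/\lambda-(1+b)\eta .$$
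The claim follows from $|G(z)|\le1$, $\mathrm{SDP}\le1$ and $G(s)\ge G(z)$. ∎

## B. Hard Instances

### B.1 A Family of Graphs with a Hidden Cut

Say that $(y,k)$ *supports $f$ at $a$* if
$$f(t)\ge f(a)+y(t-a)+\tfrac k2(t-a)^2-o\big((t-a)^2\big)$$
as $t\to a$ within $[-\lambda,\lambda]$. This holds when $y=f'(a)$ and $k\le f''(a)$. At $a=\lambda$, it also holds for every $y>f'(\lambda)$ and every $k$.

Our graphs have one or two classes of vertices, indexed by $c$. Fix symmetric matrices $w,\tau,\sigma$ indexed by the classes, with $w_{cc'}\ge0$ and $\tau_{cc'},\sigma_{cc'}\in[0,1]$. If there are two classes, we require $\tau_{12}=1$. Put $M_c=\sum_{c'}w_{cc'}$ and $M=\sum_cM_c$, and assume $M_c>0$.

The vertices are the tuples $(c,\xi,\zeta,\ell)$ with $\xi,\zeta\in\{\pm1\}$ and $1\le\ell\le L$. Before normalization, two vertices are joined with weight
$$\frac{w_{cc'}}{4(L-1)}\,(1-\tau_{cc'}\xi\xi')\,(1-\sigma_{cc'}\zeta\zeta')\,\mathbf 1_{\{\ell\ne\ell'\}}. \tag{16}$$
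The weights are nonnegative, there are no loops, and a vertex of class $c$ has degree $M_c$. The signs $\xi$ will describe a local minimum, and the signs $\zeta$ a hidden cut.

**Lemma B.1.** Suppose that $(y_c,k_c)$ supports $f$ at $a_c>0$ for each class $c$, and that
$$\sum_{c'}w_{cc'}\tau_{cc'}a_{c'}=M_cy_c,\qquad y_c<k_ca_c,\qquad\sum_{c'}w_{cc'}\sigma_{cc'}<M_ck_c. \tag{17}$$
For one class, we also allow $a=y=\tau=0$ with $\sigma<k$. Then the following hold for all large $L$.

1. The point $x_{(c,\xi,\zeta,\ell)}=\xi a_c$ is a strict local minimum of (2).
2. $\mathrm{OPT}\ge M^{-1}\sum_{c,c'}w_{cc'}\sigma_{cc'}$.
3. For every graph-blind rounding, there is a relabeling of the graph that fixes $x$ and $d$ and on which the expected gain is at most $M^{-1}\sum_{c,c'}w_{cc'}\tau_{cc'}+O(1/L)$.

*Proof.* Normalization multiplies $\mathcal H$ by a positive constant, so for part 1 we take $J$ to be the negative of (16).

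Consider vectors of the form $v_c\,\chi(\xi,\zeta)\,u_\ell$ with $\chi\in\{1,\xi,\zeta,\xi\zeta\}$. If $u$ is constant, $J$ acts on $v$ by the respective matrices
$$-w,\qquad w\odot\tau,\qquad w\odot\sigma,\qquad-w\odot\tau\odot\sigma. \tag{18}$$
If $u$ has mean zero, these matrices are multiplied by $-1/(L-1)$. In particular, (17) gives $(Jx)_{(c,\xi,\zeta,\ell)}=\xi M_cy_c$. The spin vector $s=\zeta$ proves part 2.

Put $K=\operatorname{Diag}(M_ck_c)\succ0$. We show that $K$ strictly dominates each matrix in (18). A symmetric matrix with nonpositive off-diagonal entries is positive definite if it maps some positive vector to a positive vector. By (17), this applies to $K-w\odot\tau$ with the vector $(a_c)$, and to $K-w\odot\sigma$ with the all-ones vector. In the case $a=0$, the first of these matrices is simply $K$.

The matrices $K+w$ and $K+w\odot\tau\odot\sigma$ have order at most two. Compared with $K-w\odot\tau$, their diagonal entries are no smaller. Their off-diagonal entries are no larger in absolute value, because $\tau_{12}=1$. So they too are positive definite.

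For large $L$, it follows that $\widehat K-J\succ0$, where $\widehat K$ is diagonal with entry $M_ck_c$ on class $c$. By evenness, $(\xi y_c,k_c)$ supports $f$ at $\xi a_c$. The linear terms cancel, and for feasible $v\to0$,
$$\mathcal H(x+v)-\mathcal H(x)\ge\tfrac12v^\top(\widehat K-J)v-o(\|v\|^2).$$
This proves part 1.

For part 3, exchange the two vertices $(c,\xi,\pm1,\ell)$ with probability $\frac12$, independently for each $(c,\xi,\ell)$. This fixes $x$ and $d$, so the output $s$ of the rounding is independent of the relabeling. Edges only join distinct values of $\ell$. Averaging over relabelings therefore removes the factor $1-\sigma_{cc'}\zeta\zeta'$ from (16).

For any fixed $s$, the averaged edges inside class $c$ contribute
$$\frac{w_{cc}}{4(L-1)}\Big[\tau_{cc}\Big(\sum\xi s\Big)^2-\Big(\sum s\Big)^2\Big]+O(1)\le4L\,w_{cc}\tau_{cc}+O(1)$$
to $s^\top Js$, where the sums run over the class. The edges between the classes contribute at most their total weight, which is $8L\,w_{12}=8L\,w_{12}\tau_{12}$. Dividing by the total degree $4LM$ proves the bound on average, and hence for some relabeling. ∎

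With one class we always take $w=1$. Lemma B.1 then applies whenever $(y,k)$ supports $f$ at $a$ and
$$0\le\tau:=y/a<k\le1,$$
where $\tau=0$ if $a=y=0$. The graph is regular, $\sigma$ may be chosen arbitrarily close to $k$, and
$$\mathrm{OPT}\ge\sigma,\qquad G(\operatorname{clip}(x))=\operatorname{clip}(a)^2\,\tau. \tag{19}$$

### B.2 Proof of Theorem 4.1

Let $a$ minimize $f-f_b$ on $[-1,1]$. By evenness, we may assume $a\ge0$.

*Case $a<1$.* The pair $(f_b'(a),f_b''(a))$ supports $f$ at $a$. Lemma 3.2 gives $0<f_b''(a)\le1$, and also $0<f_b'(a)/a<f_b''(a)$ if $a>0$. So the one-class construction applies. By (19) and (12),
$$G(\operatorname{clip}(x))=af_b'(a)=bf_b''(a)-c_b .$$
Choosing $\sigma$ within $\eta/b$ of $f_b''(a)$ proves the claim.

*Case $a=1$.* Here $f'(1)\le f_b'(1)=b-c_b$, and $0<b-c_b<1$ by Lemma 3.2. Choose $\tau\in(b-c_b,1)$ within $\eta/2$ of $b-c_b$.

If $f'(a')=\tau a'$ for some $a'\in(1,\lambda]$, then $(\tau a',1)$ supports $f$ at $a'$, because $f$ is walled. Otherwise $f'(\lambda)<\tau\lambda$ by continuity, and $(\tau\lambda,1)$ supports $f$ at $\lambda$. In both cases, (19) gives $G(\operatorname{clip}(x))=\tau$ with $\mathrm{OPT}$ arbitrarily close to $1$. This proves the claim.

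Taking $b=b_*$ gives $1+G(\operatorname{clip}(x))\le b_*(1+\mathrm{OPT})+\eta$. Corollary 3.7(a) with $\lambda\to\infty$ gives the matching lower bound. ∎

### B.3 Proof of Theorem 4.2

Suppose that the rounding achieves at least $5/6$ of the maximum cut, in expectation, at every strict local minimum of every graph. We derive incompatible conditions on $f$.

**Step 1: one class.** Apply Lemma B.1, and let $L\to\infty$ and then $\sigma\to k$. Whenever $(y,k)$ supports $f$ at $a>0$ with $0\le y/a<k\le1$, we obtain
$$\tfrac56(1+k)\le1+y/a. \tag{20}$$
If $f''(0)>0$, the case $a=0$ gives $\frac56\big(1+\min(f''(0),1)\big)\le1$. So in all cases $f''(0)\le\frac15$.

**Step 2: choice of scale.** The set
$$Z=\{t\in[0,\lambda]:f'(t)\ge0,\ f''(t)\ge1\}$$
is closed and does not contain $0$. Let $R=\min Z$, or $R=\lambda$ if $Z$ is empty. In the first case, $(f'(R),1)$ supports $f$ at $R$. In the second, $(y,1)$ does so for every $y>f'(R)$. Either way, (20) forces $f'(R)\ge\frac23R$.

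Let $t_0$ be the last zero of $f'$ in $[0,R]$. On $(t_0,R)$ we have $f'>0$, and therefore $f''<1$. Thus $t-f'(t)$ increases strictly on $[t_0,R]$, from $t_0$ to $U:=R-f'(R)$. It follows that $0\le t_0<U\le R/3$ and $f'(3U)\ge2U$.

Replacing $f(t)$ by $f(3Ut)/(3U)^2$ only rescales the problem. We may therefore assume
$$U=\tfrac13,\qquad R\ge1,\qquad f'(1)\ge\tfrac23. \tag{21}$$

**Step 3: a differential inequality.** Put $q(a)=\min(2,1/a)$. We claim that
$$f''(a)\le\tfrac15+\tfrac65\,q(a)f'(a)\quad\text{whenever }0<a<1\text{ and }0<\frac{f'(a)}a<f''(a). \tag{22}$$
For such $a$, write $y=f'(a)$ and $k=f''(a)$. Since $a<R$, we have $k<1$. If $a\ge\frac12$, the claim is (20).

If $a<\frac12$, we use two classes, with amplitudes $a_1=a$ and $a_2=R$. The second class supplies the entire field felt by the first. Take $U'=\frac13$ if $Z\neq\emptyset$, and any $U'\in(0,\frac13)$ otherwise. Then $(y,k)$ supports $f$ at $a$, and $(R-U',1)$ supports $f$ at $R$. Put
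$$\omega=\frac yR,\qquad m=\frac{\omega(R-a)}{U'} .$$
We have $0<\omega<k<1$, and $m>\omega$ because $R-a>\frac12$. For $\eta\in(0,1)$, set
$$w=\begin{pmatrix}1-\omega&\omega\\ \omega&m-\omega\end{pmatrix},\qquad \tau=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad \sigma=(1-\eta)\begin{pmatrix}\frac{k-\omega}{1-\omega}&1\\1&1\end{pmatrix}.$$
Then $M_1=1$ and $M_2=m$. The identities
$$\omega R=y,\qquad \omega a+(m-\omega)R=m(R-U')$$
give the first condition of (17). The second holds because $y<ka$ and $U'>0$. The row sums of $w\odot\sigma$ are $(1-\eta)k$ and $(1-\eta)m$, which gives the third.

The entries of $w\odot\tau$ sum to $m+\omega$, and those of $w\odot\sigma$ sum to $(1-\eta)(m+k)$. Apply Lemma B.1, and let $L\to\infty$ and then $\eta\to0$. Our assumption on the rounding gives
$$1+2m+\omega\ge\tfrac56(1+2m+k).$$
Letting $U'\to\frac13$ if necessary, we obtain
$$\tfrac56(1+k)\le1+\omega+\frac m3=1+y\,\frac{1+R-a}{R}\le1+2y .$$
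This proves (22).

**Step 4: comparison.** Let $Y$ solve $Y'=0.22+\frac65qY$ with $Y(0)=0$. On $(0,1]$ we have $0<Y(a)/a<Y'(a)$. For $a\le\frac12$ this follows from strict convexity, and for $a\ge\frac12$ it follows from the equation. Explicit integration gives
$$Y(1)=0.22\Big[5\big(2^{1/5}-1\big)+\tfrac5{12}\,2^{6/5}\big(e^{6/5}-1\big)\Big]<0.22\cdot3<\tfrac23 .$$

Since $f''(0)\le\frac15<Y'(0)$, we have $f'<Y$ just to the right of $0$. By (21), $f'(1)>Y(1)$. At the first point $a\in(0,1)$ with $f'(a)=Y(a)$,
$$f''(a)\ge Y'(a)>\frac{f'(a)}a>0\qquad\text{and}\qquad f''(a)\ge0.22+\tfrac65\,q(a)f'(a).$$
This contradicts (22). ∎
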